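# Extragradient-CQ iterations on inconsistent split equilibrium problems can follow any Lipschitz vector field

Claude

*Autonomous unpublished manuscript*

## Abstract

Suleiman et al. (J. Inequal. Appl. 2021:136, 2021) replaced the resolvents in He's proximal point CQ algorithm (PPCQ) by extragradient steps. They proved that the resulting algorithm (SECQ) converges strongly when the split equilibrium problem has a solution. However, their test problem almost surely has none if its data are continuously distributed. We ask what the SECQ does in this inconsistent case, where the PPCQ with constant parameters still converges linearly for strongly monotone data.

Fix any condition number $\kappa>1$, any admissible constant step-size and any Lipschitz vector field on a Hilbert ball. We construct a problem with strongly convex quadratic objectives on which the SECQ map is a projected Euler step for that field. Convergence already fails for a polytope in $\mathbb R^5$. One problem in $\ell_2$ defeats every starting point, every anchor and all step-sizes that stay in compact subsets of their ranges.

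Then we treat strongly monotone variational inequalities with constant parameters, $AA^*=I$ and a nonexpansive second step. For small step-sizes we bound the oscillation, with the sharp order in the step-size. When the first problem is unconstrained, we find the step-size threshold between convergence and failure. Finally, we give an explicit example with the parameters of the original experiment.

**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** Split equilibrium problems; Extragradient algorithm; Inconsistent problems; Minimal displacement

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$. The *equilibrium problem* for $f:C\times C\to\mathbb R$ asks for $x^*\in C$ with
$$f(x^*,y)\ge 0,\quad\forall y\in C. \tag{1}$$
Its solution set is written $\mathrm{SOL}(f,C)$. Two standard tools for (1) are the resolvent [5] and the extragradient step [10, 16], which replaces the resolvent by two convex programs.

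Given a second problem $(g,Q)$ in $H_2$ and a bounded linear operator $A:H_1\to H_2$, the *split equilibrium problem* (SEP) asks for a point of
$$\Omega=\{x\in \mathrm{SOL}(f,C): Ax\in \mathrm{SOL}(g,Q)\}. \tag{2}$$
He [8] combined the two resolvents with the CQ step of Byrne [3]. His algorithm (PPCQ) is
$$x_{n+1}=P_C\big(z_n-\mu A^*(Az_n-u_n)\big),\qquad 0<\mu<\|A\|^{-2}, \tag{3}$$
where $z_n$ is the resolvent of $f$ at $x_n$, and $u_n$ is the resolvent of $g$ at $Az_n$.

Extragradient versions were given in [6, 9]. Suleiman, Kumam, Rehman and Kumam [15] added an anchor $u\in C$ and the adaptive step-size of López et al. [11]. Their algorithm (SECQ) is
$$\begin{cases}
y_n=\operatorname{argmin}_{y\in C}\{\rho_nf(x_n,y)+\frac12\|y-x_n\|^2\},\\
z_n=\operatorname{argmin}_{y\in C}\{\rho_nf(y_n,y)+\frac12\|y-x_n\|^2\},\\
u_n=U_{r_n}(Az_n),\qquad \mu_n=\dfrac{\sigma_n\|Az_n-u_n\|^2}{2\|A^*(Az_n-u_n)\|^2},\\
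x_{n+1}=\delta_nu+(1-\delta_n)P_C\big(z_n-\mu_nA^*(Az_n-u_n)\big).
\end{cases} \tag{4}$$
Here $U_r$ is $P_Q$ followed by the same two programs for $g$ with step-size $r$, and $\mu_n=0$ if the denominator vanishes. Throughout, $x_1\in C$, $\delta_n\in(0,1)$, $\delta_n\to0$ and $\sigma_n\in(0,2]$. A sequence generated by (4) is called a *run*.

The convergence theorems of [6, 9, 15] assume $\Omega\neq\emptyset$. This assumption is fragile. A strongly monotone problem has a single solution, and its image need not solve the second problem. In fact, the experiment in [15] that compares (4) with (3) is of this kind (Example 4.1). With constant parameters the PPCQ is then still a contraction. So we ask: *does the extragradient step remain a safe substitute for the resolvent when the SEP has no solution, at least for well-conditioned data and small step-sizes?*

The closest results we know concern loss of nonexpansiveness. Gorbunov, Loizou and Gidel [7] showed that the extragradient map of a monotone operator can expand distances. Sanz-Serna and Zygalakis [13] proved a similar statement for some Runge–Kutta methods on convex gradient systems. Chae, Yun and Kim [4] showed that shuffled extragradient steps can diverge on a monotone finite sum. These examples are unconstrained, and without constraints the extragradient map of a strongly monotone operator is a contraction for small step-sizes.

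We show that with constraints neither strong monotonicity nor a small step-size helps. Keeping the second problem used in [15], we make the SECQ reproduce Euler's method for any Lipschitz vector field (Theorem 3.2). This resembles the embedding theorems of Smale [14] and of Andrade, Frongillo and Piliouras [1] for other dynamics. We deduce that a single problem defeats all admissible step-sizes (Theorem 3.4). Theorems 3.5 and 3.6 describe what remains true.

## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball of a real Hilbert space $X$, and regard $\mathbb C$ as $\mathbb R^2$.

**Assumption B**

(B1) $f(x,y)=\langle F(x),y-x\rangle$, where $F:H_1\to H_1$ is $\gamma$-strongly monotone and $L$-Lipschitz;

(B2) $AA^*=I$;

(B3) $U_r$ is nonexpansive.

Put $\kappa=L/\gamma$ and $\tau=\rho L$. The bifunction in (B1) has Lipschitz-type constants $L/2$, so [15] admits every $\tau\in(0,1)$. Its extragradient map is
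$$E_\rho x=P_C\big(x-\rho F(P_C(x-\rho F(x)))\big).$$
Its resolvent $J_\rho x$ is the solution $y$ of $y=P_C(x-\rho F(y))$.

By (B2), $\mu_n=\sigma_n/2$ unless $Az_n=u_n$. Hence (4) becomes
$$x_{n+1}=\delta_nu+(1-\delta_n)S_{r_n,\sigma_n}E_{\rho_n}x_n,\qquad S_{r,\sigma}z=P_C\big(z-\tfrac\sigma2A^*(Az-U_rAz)\big). \tag{5}$$

**Definition 2.1** An SEP has the *standard second part* if, as in [15, Example 4.1],
$$H_2=\mathbb R,\qquad Q=[-1,\infty),\qquad g(v,v')=v(v'-v),\qquad A=\langle e,\cdot\rangle,$$
where we take $\|e\|=1$. It is *$\kappa$-quadratic* if moreover $C$ is bounded and (B1) holds with $F$ the gradient of a quadratic function whose Hessian has spectrum $\{1-b,1,1+b\}$. Here $b=(\kappa-1)/(\kappa+1)$, so that $\gamma=1-b$ and $L=1+b$.

For the standard second part and $r\in(0,1)$, we have $\mathrm{SOL}(g,Q)=\{0\}$ and $U_r=(1-r+r^2)P_Q$. Thus (B2) and (B3) hold, and
$$S_{r,\sigma}z=P_C\big(z-\nu(Az)e\big)\quad\text{if }Az\ge-1,\qquad \nu=\tfrac12\sigma r(1-r). \tag{6}$$
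We write $\nu_n$ for the value of $\nu$ at step $n$.

Recall that $y=P_Cp$ if and only if $y\in C$ and $\langle p-y,q-y\rangle\le0$ for all $q\in C$. If $C$ is a closed convex hull, it suffices to test its generators $q$.

**Lemma 2.2** *Under Assumption B, the maps $S_{r,\sigma}$ and $I-J_\rho$ are nonexpansive, $J_\rho$ is $(1+\rho\gamma)^{-1}$-Lipschitz, and*
$$\|E_\rho x-J_\rho x\|\le\tau^2\|x-J_\rho x\|. \tag{7}$$

*Proof* Let $d=z-z'$ and $v=(I-U_r)Az-(I-U_r)Az'$. By (B3), $2\langle Ad,v\rangle\ge\|v\|^2$. Hence $\|d-\mu A^*v\|^2\le\|d\|^2-\mu(1-\mu)\|v\|^2$ for $\mu=\sigma/2$.

The projection inequalities give $\langle J_\rho x-J_\rho x',x-x'\rangle\ge(1+\rho\gamma)\|J_\rho x-J_\rho x'\|^2$, which yields both claims about $J_\rho$.

Finally, $y\mapsto P_C(x-\rho F(y))$ is $\tau$-Lipschitz and fixes $J_\rho x$, and $E_\rho x$ is its second iterate from $x$. □

The first part of this proof also applies with the resolvent of $g$ in place of $U_r$. Hence *on every $\kappa$-quadratic problem the PPCQ with constant parameters converges linearly*, with factor $(1+\rho\gamma)^{-1}$.

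**Lemma 2.3** ([2]) *If $X$ is infinite dimensional, there is a Lipschitz map $R:\mathbb B\to\mathbb B$ with $\inf_{w\in\mathbb B}\|Rw-w\|>0$.*

## 3 Main results

In the extragradient step, the first projection may be active while the second is not. The shape of $C$ then decides where $F$ is evaluated, and we use this shape to encode a vector field.

Fix $b\in(0,1)$, $\rho\in(0,1/(1+b))$ and $\beta\in(0,1/16]$. Let $K\subset\mathbb B$ be nonempty, closed and convex, and let $V:K\to X$. For a point $(\xi_1,\xi_2,s)$ of $X\times X\times\mathbb R$, call $(\xi_1,\xi_2)$ its *horizontal part* and $s$ its *height*. Put $h=7/\rho$, $e=(0,0,-1)$ and
$$F(\xi_1,\xi_2,s)=\big(\xi_1+b\xi_2,\ b\xi_1+\xi_2,\ s+(\rho^{-1}-1)h\big).$$
For $w\in K$, define $\eta(w)=(\eta_1(w),\eta_2(w))$ by
$$\eta_1(w)=\beta w-V(w),\qquad \eta_2(w)=-b^{-1}\big(\beta w+(\rho^{-1}-1)V(w)\big).$$
When $\|\eta(w)\|\le 1/4$, set $\ell(w)=(1+\beta\|w\|^2-\|\eta(w)\|^2)^{1/2}$ and
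$$x(w)=(w,0,h),\qquad y(w)=(\eta(w),\ell(w)),\qquad z(w)=x(w)-\rho F(y(w)).$$
Let $C$ be the closed convex hull of all the points $x(w)$, $y(w)$, $z(w)$, and let $D=x(K)$.

**Lemma 3.1** *Assume that for all $w,w'\in K$,*
$$\|\eta(w)\|\le\tfrac14,\qquad \|y(w)-y(w')\|^2\le\beta\|w-w'\|^2. \tag{8}$$
*Then $\operatorname{diam}C\le10/\rho$, all heights in $C$ lie in $[0,h]$, and:*

(a) *$P_DE_\rho x(w)=x\big(P_K(w+V(w))\big)$ for all $w\in K$;*

(b) *$P_C(z-te)=P_Dz$ for all $z\in C$ and $t\ge h+7$.*

*Proof* The definition of $\eta$ gives
$$\eta_1+b\eta_2=-V/\rho,\qquad (1-\rho)\eta_1-\rho b\eta_2=\beta w. \tag{9}$$
So $z(w)$ has first coordinate $w+V(w)$, and its height is $7-\rho\ell(w)$.

By (8), $0.9\le\ell\le1.1$. Hence $x(w)$ and $z(w)$ have height at least $5.9$. The points $y(w)$ and $z(w)$ have height at most $h-0.9$, because
$$h-(7-\rho\ell)\ge7(1-\rho)+0.9\rho\ge0.9 .$$
Every generator has horizontal part of norm at most $1+\rho(1+b)/4\le5/4$. This proves the bounds on $C$.

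(a) Put $p(w)=x(w)-\rho F(x(w))=((1-\rho)w,-\rho bw,0)$, so that $\|p(w)\|\le1$. We claim that $P_Cp(w)=y(w)$. By (9) and the definition of $\ell$,
$$\langle p(w),y(w')\rangle=\beta\langle w,w'\rangle,\qquad \|y(w)\|^2=1+\beta\|w\|^2 .$$
Consequently, by (8),
$$\langle p(w)-y(w),\,y(w')-y(w)\rangle=\tfrac12\|y(w)-y(w')\|^2-\tfrac\beta2\|w-w'\|^2\le0 .$$
For $q=x(w')$ or $q=z(w')$, we separate horizontal parts and heights to get
$$\langle p(w)-y(w),\,q-y(w)\rangle\le\tfrac54\cdot\tfrac32-0.9\,(5.9-1.1)<0 .$$
This proves the claim. Since $z(w)\in C$, we obtain $E_\rho x(w)=z(w)$, and (a) follows.

(b) Let $z=(\xi_1,\xi_2,s)\in C$, so that $P_Dz=x(P_K\xi_1)$. For $q=x(w')$,
$$\langle z-te-P_Dz,\,q-P_Dz\rangle=\langle\xi_1-P_K\xi_1,\,w'-P_K\xi_1\rangle\le0 .$$
For any other generator $q$, the same inner product is at most $(9/4)^2-7\cdot0.9<0$. □

The following theorem answers our question. Every Lipschitz vector field on $\mathbb B$ is a positive multiple of one that satisfies its hypothesis.

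**Theorem 3.2** *Let $\kappa>1$, $b=(\kappa-1)/(\kappa+1)$, $\rho\in(0,1/(1+b))$ and $\underline\nu>0$. Let $W:\mathbb B\to X$ be $1$-Lipschitz with $\|W\|\le1$, and put*
$$\Psi(w)=P_{\mathbb B}\Big(w+\frac{\rho b^2}{16}W(w)\Big).$$
*There exist an inconsistent $\kappa$-quadratic problem in $X\times X\times\mathbb R$ and an affine isometry $\iota:\mathbb B\to C$ with the following property. Whenever $\nu\ge\underline\nu$, the map $T=S_{r,\sigma}E_\rho$ satisfies*
$$T(C)\subset\iota(\mathbb B),\qquad T\circ\iota=\iota\circ\Psi . \tag{10}$$

*Proof* Take $K=\mathbb B$, $\beta=b^2/16$ and $V=\rho\beta W$. Then
$$\eta_1=\beta(w-\rho W),\qquad \eta_2=-\beta b^{-1}(w+(1-\rho)W).$$
Both $\|\eta\|^2$ and the squared Lipschitz constant of $\eta$ are at most $8\beta^2/b^2=\beta/2$. In particular $\|\eta\|\le1/4$ and
$$|\ell(w)^2-\ell(w')^2|\le3\beta\|w-w'\|.$$
Since $\ell\ge0.9$, the function $\ell$ is $2\beta$-Lipschitz. As $\beta/2+4\beta^2\le\beta$, condition (8) holds.

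Now translate the problem by $Me$, where $M=h+(h+7)/\underline\nu$. That is, replace $C$, $D$ and $F$ by $C+Me$, $D+Me$ and $F(\cdot-Me)$, and put $\iota(w)=x(w)+Me$.

On the new set $C$ we have $Az\ge(h+7)/\underline\nu>0$, so $\Omega=\emptyset$. By (6) and Lemma 3.1(b), $S_{r,\sigma}=P_D$ on $C$. Lemma 3.1(a) gives (10). □

Consider a run with $\rho_n=\rho$ and $\nu_n\ge\underline\nu$. If $x_1,u\in D$, it is exactly the anchored iteration of $\Psi$. In general, define $w_n$ by $\iota(w_n)=P_Dx_n$. The map $T$ is $3$-Lipschitz and $\operatorname{dist}(x_n,D)\le\delta_{n-1}\operatorname{diam}C$. Hence, for $n\ge2$,
$$\|w_{n+1}-\Psi(w_n)\|\le(\delta_n+3\delta_{n-1})\operatorname{diam}C. \tag{11}$$

Convergence can fail even when $C$ is a polytope.

**Corollary 3.3** *Let $\kappa,\rho,\underline\nu$ be as in Theorem 3.2. There is an inconsistent $\kappa$-quadratic problem in $\mathbb R^5$, with $C$ the convex hull of twelve points, such that the following holds. For all parameter sequences with $\rho_n=\rho$ and $\nu_n\ge\underline\nu$, a nonempty relatively open set of pairs $(x_1,u)\in C\times C$ gives*
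$$\liminf_{n\to\infty}\|x_{n+1}-x_n\|>0. \tag{12}$$

*Proof* Take $X=\mathbb C$, $K=\operatorname{co}\{\pm1,\pm i\}$ and $V(w)=i\theta w$, where $\beta\le1/16$ and $\theta>0$ satisfy
$$\beta^2+\theta^2+b^{-2}\big(\beta^2+(\rho^{-1}-1)^2\theta^2\big)=\beta . \tag{13}$$
Such a $\theta$ exists for $\beta=b^2/16$. The map $\eta$ is linear and $\|\eta(w)\|^2=\beta|w|^2$. Thus $\ell\equiv1$ and (8) holds. The maps $x,y,z$ are affine, so $C$ is the hull of twelve points. Translating as before, we obtain (10) and (11) with $K$ in place of $\mathbb B$ and $\Psi(w)=P_K((1+i\theta)w)$.

If $\Psi(w)=w$, then $\langle iw,v-w\rangle\le0$ for all $v\in K$. Taking $v=iw$ gives $w=0$. So $|\Psi(w)-w|$ has a positive minimum on $\{w\in K:|w|\ge1/2\}$.

Put $\lambda=|1+i\theta|\in(1,1.04)$. Since $K$ has inradius $1/\sqrt2$,
$$|\Psi(w)|\ge\min\{\lambda|w|,1/\sqrt2\}. \tag{14}$$
By (11) and (14), there is an $N$, independent of $(x_1,u)$, such that $|w_n|>1/2$ and $n\ge N$ imply $|w_{n+1}|>1/2$. Every run with $|w_n|>1/2$ for some $n\ge N$ therefore satisfies (12), and this is an open condition on $(x_1,u)$.

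It remains to find one such run. Take $u=\iota(0)$ and $x_1=\iota(w_1)$ with $w_1\ne0$. Then $w_{n+1}=(1-\delta_n)\Psi(w_n)\neq0$. For large $n$, (14) makes $|w_n|$ grow geometrically until it exceeds $1/2$. □

So far the problem depends on the step-size, and some runs may converge. In infinite dimensions we can remove both restrictions.

**Theorem 3.4** *For every $\kappa>1$ there is an inconsistent $\kappa$-quadratic problem in $\ell_2$ with the following property. Suppose that $\{\rho_n\}$ lies in a compact subset of $(0,1/L)$, that $\{r_n\}$ lies in a compact subset of $(0,1)$, and that $\inf_n\sigma_n>0$. Then (12) holds for every $x_1,u\in C$. In particular, no such run converges strongly.*

*Proof* *Step 1: one step-size.* Let $X=\ell_2$ and take $R$ from Lemma 2.3. Put $W=(R-I)/k$, with $k\ge2$ so large that $W$ is $1$-Lipschitz. For $\rho_0\in(0,1/L)$, take the untranslated data from the proof of Theorem 3.2, and define
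$$m(\rho)=\inf_{x\in C}\|P_DE_\rho x-x\|.$$
This function is continuous, because $C$ is bounded.

The point $w+\rho_0\beta W(w)$ lies on the segment $[w,Rw]\subset\mathbb B$. Hence $\inf_w\|\Psi(w)-w\|>0$. The map $T=P_DE_{\rho_0}$ sends $C$ into $D$ and satisfies $\|T^2x-Tx\|\le3\|Tx-x\|$. Therefore $m(\rho_0)>0$.

*Step 2: all step-sizes.* Countably many of the open sets $\{m>0\}$ cover $(0,1/L)$. Repeating each infinitely often, we get data $(C_j,D_j,F_j,e_j,m_j)$, $j\ge1$, such that each $\rho\in(0,1/L)$ has $m_j(\rho)>0$ for infinitely many $j$.

Replace $C_j$, $D_j$, $F_j$ by $\alpha_jC_j$, $\alpha_jD_j$, $\alpha_jF_j(\cdot/\alpha_j)$. This keeps the Hessian, and multiplies $m_j$ and the threshold for $t$ in Lemma 3.1(b) by $\alpha_j$. Choose $\alpha_j>0$ so small that this threshold, $\|F_j(0)\|$ and $\sup_{x\in C_j}\|x\|$ all become at most $4^{-j}$.

In the Hilbert direct sum, which is isometric to $\ell_2$, put
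$$C=\prod_jC_j,\qquad F=\bigoplus_jF_j,\qquad e=(\sqrt3\,2^{-j}e_j)_{j\ge1}.$$
Then $\|e\|=1$. Translate the problem by $2e$, so that $Az\ge1$ on $C$, and measure components from the point $2e$.

The maps $E_\rho$ and $P_C$ act componentwise. Let $\underline\nu=\inf_n\nu_n>0$. By (6), the CQ step subtracts $te_j$ from the $j$th component, with $t\ge\underline\nu2^{-j}$. This is at least $4^{-j}$ for all $j\ge j_0$, where $j_0$ depends only on $\underline\nu$. Lemma 3.1(b) now gives
$$\|S_{r_n,\sigma_n}E_{\rho_n}x-x\|\ge\sup_{j\ge j_0}m_j(\rho_n),\qquad\forall x\in C.$$
The function $\sup_{j\ge j_0}m_j$ is positive and lower semicontinuous. So it is at least some $m_*>0$ on the compact set containing $\{\rho_n\}$. By (5), $\|x_{n+1}-x_n\|\ge m_*-\delta_n\operatorname{diam}C$. □

We turn to positive results. A small step-size confines the oscillation to a fraction, of order $\tau$, of one resolvent step.

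**Theorem 3.5** *Let Assumption B hold with constant $\rho,r,\sigma$. Let $\bar x$ be the fixed point of the contraction $S_{r,\sigma}J_\rho$, and put $\Delta=\|\bar x-J_\rho\bar x\|$.*

(i) *If $\kappa\tau\le1/3$, every run satisfies $\limsup_n\|x_n-\bar x\|\le3\kappa\tau\Delta$.*

(ii) *For all $\kappa>1$, $\tau,r\in(0,1)$ and $\sigma\in(0,2]$, some $\kappa$-quadratic problem has a nonconvergent run with $\limsup_n\|x_n-\bar x\|\ge\tau\Delta/20$.*

*Proof* (i) Put $q=(1+\tau/\kappa)^{-1}+\tau^2$. By Lemma 2.2,
$$\|S_{r,\sigma}E_\rho x-\bar x\|\le\|J_\rho x-J_\rho\bar x\|+\tau^2\|x-J_\rho x\|\le q\|x-\bar x\|+\tau^2\Delta .$$
Moreover, $1-q\ge(\frac34-\frac13)\tau/\kappa>\tau/(3\kappa)$. From (5),
$$\|x_{n+1}-\bar x\|\le q\|x_n-\bar x\|+\tau^2\Delta+\delta_n\|u-\bar x\|,$$
and (i) follows.

(ii) Apply Theorem 3.2 with $X=\mathbb C$ and $W(w)=iw$. Take $x_1=\iota(1)$ and $u=\iota(0)$. Then $|w_{n+1}|=(1-\delta_n)\min\{1,\lambda|w_n|\}$ for a constant $\lambda>1$, so $|w_n|\to1$. Each step turns $w_n$ by the same angle in $(0,\pi/2)$. Hence the run does not converge and, as $\bar x\in D$, we have $\limsup_n\|x_n-\bar x\|\ge1$. Finally, $\Delta\le\operatorname{diam}C\le10/\rho\le20/\tau$. □

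Without the constraint $C$ there is a safe range of step-sizes, and we can locate its endpoint.

**Theorem 3.6** *Let $\kappa\ge1$, let $\tau,r\in(0,1)$ and $\sigma\in(0,2]$ be constant, and put*
$$\kappa^*(\tau)=\frac{2(1+\tau^2)}{\tau(3+\tau^2)} .$$

(i) *If $\kappa<\kappa^*(\tau)$, then every run converges strongly on every problem that satisfies Assumption B with $C=H_1$.*

(ii) *If $\kappa>\kappa^*(\tau)$, there are such a problem in $\mathbb R^3$, with the standard second part, and a line in $\mathbb R^3$ such that no run converges when $u$ is on the line and $x_1$ is off it.*

*Proof* Rescale $F$ so that $L=1$ and $\rho=\tau$. Write $1/\kappa=\cos\alpha$ with $0\le\alpha<\pi/2$, and put
$$\Gamma=\{c\in\mathbb C:|c|\le1,\ \operatorname{Re}c\ge\cos\alpha\},\qquad \Lambda=|(1+\tau^2)e^{i\alpha}-\tau| .$$
Since $\Lambda^2-1=\tau^2(3+\tau^2)-2\tau(1+\tau^2)/\kappa$, the numbers $\Lambda-1$ and $\kappa-\kappa^*(\tau)$ have the same sign.

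(i) We show that $E_\tau$ is $\Lambda$-Lipschitz, by a reduction to the plane in the spirit of [12]. For $x\neq x'$, put
$$d=x-x',\quad p=F(x)-F(x'),\quad d'=d-\tau p,\quad p'=F(x-\tau F(x))-F(x'-\tau F(x')).$$
Then $d'\ne0$ and $E_\tau x-E_\tau x'=d-\tau p'$.

Fix a plane containing $d$ and $p$, enlarging the space if necessary. Replace the component of $p'$ orthogonal to $d'$ by one of equal length in this plane, directed against the corresponding component of $d$. This preserves $\|p'\|$ and $\langle p',d'\rangle$, and does not decrease $\|d-\tau p'\|$. Identifying the plane with $\mathbb C$, we get $p=c_1d$ and $p'=c_2d'$ with $c_1,c_2\in\Gamma$. So it suffices to maximize the modulus of
$$m(c_1,c_2)=1-\tau c_2(1-\tau c_1).$$

By convexity in each variable, we may take $c_1,c_2$ on the circular arc of $\Gamma$. Then $|m|=|\bar c_2-\tau(1-\tau c_1)|$. The point $\tau(1-\tau c_1)$ has positive real part, so the farthest $\bar c_2$ is an endpoint of the arc. By symmetry take $\bar c_2=e^{i\alpha}$. The argument of $e^{i\alpha}-\tau$ lies in $[\alpha,\pi]$, so $|e^{i\alpha}-\tau+\tau^2c_1|$ is largest at $c_1=e^{i\alpha}$. The maximum is therefore $\Lambda$.

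Thus $T=S_{r,\sigma}E_\tau$ is a $\Lambda$-contraction, with a fixed point $x^*$. From
$$\|x_{n+1}-x^*\|\le\Lambda\|x_n-x^*\|+\delta_n\|u-x^*\|$$
we get $x_n\to x^*$.

(ii) Here $\Lambda>1$, which forces $\alpha>0$. Choose $\omega=\omega_1+i\omega_2$ in the interior of $\Gamma$, so near $e^{i\alpha}$ that $|m(\omega,\bar\omega)|>1$. On $\mathbb C\times\mathbb R$ put $A(\xi,s)=s$ and
$$F(\xi,s)=\big((\omega_1+i\omega_2\chi(|\xi|)\psi(s))\,\xi,\ \omega_1(s-s_0)\big).$$
For a small $\varepsilon>0$, the smooth cutoffs satisfy the following conditions.

- $\chi:[0,\infty)\to[0,1]$ equals $1$ near $0$, vanishes beyond some $t_0$, and has $|t\chi'(t)|\le\varepsilon$.
- $\psi:\mathbb R\to[-1,1]$ has $|\psi'|\le\varepsilon/t_0$.

The derivative of $F$ is everywhere within $2\varepsilon$ of a normal matrix with eigenvalues on the segment $[\bar\omega,\omega]$. So (B1) holds with $L=1$ and $\gamma=1/\kappa$ when $\varepsilon$ is small.

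The second coordinate of $T$ is a contraction of $\mathbb R$ that does not depend on $\xi$, $\chi$ or $\psi$. For $s_0>0$, formula (6) shows that its fixed point $\bar s$ satisfies
$$s_0-\bar s=\frac{\nu s_0}{1-(1-\nu)(1-\tau\omega_1+\tau^2\omega_1^2)} .$$
From $\bar s$, the first half of the extragradient step moves to $\tilde s=\bar s+\tau\omega_1(s_0-\bar s)$. Taking $s_0$ large, we can choose $\psi=1$ near $\bar s$ and $\psi=-1$ near $\tilde s$.

The first coordinate of $T(\xi,s)$ is $m(c_1,c_2)\xi$ for some $c_1,c_2\in[\bar\omega,\omega]$. Clearly $m\ne1$, so $(0,\bar s)$ is the only fixed point of $T$.

Also $m\neq0$. Otherwise $1-\tau\bar c_1=\tau c_2|1-\tau c_1|^2$. Taking real parts and using $|1-\tau c_1|^2<2-2\tau\omega_1$, we get $2\tau\omega_1>1$. Then $|1-\tau c_1|<1$, contradicting $\tau c_2(1-\tau c_1)=1$.

Let $u$ lie on the line $\xi=0$ and $x_1$ off it. Then the first coordinate of $x_n$ never vanishes. A convergent run would tend to $(0,\bar s)$. Near that point, each step multiplies the modulus of this coordinate by $(1-\delta_n)|m(\omega,\bar\omega)|$, which exceeds $1$ for large $n$. This is a contradiction. □

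**Remark 1**

(1) Our results do not contradict [15, Theorem 3.3], which assumes $\Omega\neq\emptyset$. The bifunctions in Corollary 3.3 satisfy all its other assumptions. In Theorem 3.4, $f$ is also not jointly weakly continuous. That alone does not cause failure: if $\Omega\ne\emptyset$, then $\Delta=0$, and Theorem 3.5(i) gives strong convergence for $\kappa\tau\le1/3$.

(2) The hypothesis $\kappa>1$ cannot be dropped. If $\kappa=1$, then $F$ is $L$ times the identity plus a constant. Let $d=x-x'$, and let $d'$ be the difference of the two inner projections. Then $\|d'\|^2\le(1-\tau)\langle d,d'\rangle$, so $\|d-\tau d'\|\le\|d\|$ and $E_\rho$ is nonexpansive. For bounded $C$, constant $\rho,r,\sigma$ and $\delta_n=1/(n+2)$, every run converges by Wittmann's theorem [17].

(3) The failure comes from the second program of the extragradient step. On a $\kappa$-quadratic problem, $x\mapsto P_C(x-\rho F(x))$ is a $(1-\rho\gamma)$-contraction. So setting $z_n=y_n$ restores convergence for constant parameters.

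(4) The fixed-point set of the SECQ map can be an isometric copy of any nonempty closed set $Z\subset\mathbb B$. Take $W(w)=\frac14\operatorname{dist}(w,Z)(w_0-w)$ with $w_0\in Z$ in Theorem 3.2.

## 4 Numerical examples

All values in this section come from exact formulas, not from simulation.

**Example 4.1** In [15, Example 4.1], the first problem is a variational inequality whose matrix is almost surely positive definite. It therefore has a unique solution $x^*$. Since $0$ is interior to $C$ and the constant term is nonzero, $x^*\ne0$. The second problem has solution set $\{0\}$, and $Ax=\langle a,x\rangle$. So $\Omega\neq\emptyset$ exactly when $\langle a,x^*\rangle=0$. This has probability zero if the random entries are independent and continuously distributed.

**Example 4.2** In $\mathbb C^2\times\mathbb R=\mathbb R^5$, take the standard second part with $A(\xi_1,\xi_2,s)=s$, and let
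$$F(\xi_1,\xi_2,s)=\big(\xi_1+\tfrac12\xi_2,\ \tfrac12\xi_1+\xi_2,\ s-231\big).$$
Let $C$ be the convex hull of the points
$$(w,\,0,\,168),\qquad\Big(\frac{1-i}{22}w,\ -\frac{1+2i}{11}w,\ 188\Big),\qquad\Big(\frac{22+i}{22}w,\ \frac{1+3i}{44}w,\ \frac{547}3\Big),$$
where $w\in\{\pm1,\pm i\}$. The bifunction has the Nash–Cournot form used in [15], with $\kappa=3$. The parameter rules of that experiment give
$$\rho_n=r_n=\tfrac13,\qquad \sigma_n=2-\tfrac1{n+1},\qquad \delta_n=\tfrac1{n+2}.$$

This is Corollary 3.3 with $\beta=\theta=1/22$ and $\underline\nu=1/6$, after reversing the last axis. For $u=(0,0,168)$ and $x_1=(1,0,168)$, the iterates are $x_n=(w_n,0,168)$, where
$$w_{n+1}=\frac{n+1}{n+2}\,P_K\Big(\frac{22+i}{22}\,w_n\Big),\qquad K=\operatorname{co}\{\pm1,\pm i\}.$$
They satisfy (12), whereas the PPCQ converges linearly with factor $6/7$.

**Example 4.3** Table 1 evaluates the threshold of Theorem 3.6. For comparison, the plain step $I-\rho F$ has Lipschitz constant at most $(1-2\tau/\kappa+\tau^2)^{1/2}$, so it is a contraction for $\kappa<2/\tau$. The rule in [15] corresponds to $\tau=1/2$, for which $\kappa^*=20/13$.

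**Table 1** Condition numbers below which one unconstrained step is always a contraction

| $\tau=\rho L$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|---|
| Extragradient step, $\kappa^*(\tau)$ | 66.67 | 6.71 | 2.78 | 1.54 | 1.17 |
| Plain step, $2/\tau$ | 200 | 20 | 8 | 4 | 2.67 |

## 5 Conclusion

On inconsistent split equilibrium problems, the extragradient step is not a safe substitute for the resolvent. For every $\kappa>1$ and every admissible constant step-size, the constraint set can make the SECQ follow any Lipschitz vector field, while the PPCQ converges linearly. Under Assumption B with constant parameters, small step-sizes limit the size of the oscillation. When $C=H_1$, convergence holds for $\kappa<\kappa^*(\rho L)$ and can fail above this value. The positive results use $AA^*=I$, and we have not treated operators for which the adaptive step-size varies with the iterate.
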